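# The Cost of Separating States Late in Learning Residual Symbolic Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chubachi, Hendrian, Yoshinaka and Shinohara learn residual symbolic finite automata with $O(n^4\mathcal E)$ equivalence queries. Here $n$ is the number of residual languages. A given predicate learner is assumed to identify any union of the labels leaving a state of the minimum deterministic automaton with $\mathcal E$ equivalence and $\mathcal M$ membership queries. We show that for $\mathcal E\ge2$ the optimal bound is $\Theta(n^2\mathcal E)$, among algorithms that work with every predicate learner and ask polynomially many membership queries.

The second factor $n$ comes from states that are told apart late. If the learner starts with at most $n$ suffixes that separate all but $d\ge1$ of the residuals, the optimal bound is $\Theta(nd\mathcal E)$.

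If one-way functions secure against circuits exist, polynomial-time learners also need $\Omega(n^2(\mathcal M+\mathcal E\log m))$ queries in total. This holds for all polynomially bounded $\mathcal E\ge2$, $\mathcal M\ge2n$ and counterexample lengths $m\ge3$. Our algorithm matches it within a factor $O(\log^2n)$.

## 1 Introduction

Query learning of regular languages is a standard way to obtain models of black-box systems. In Angluin's setting [3], a learner identifies an unknown language by *membership queries (MQs)* and *equivalence queries (EQs)*. EQs are usually much harder to implement, so the two kinds are counted separately. Balcázar et al. [5] studied their trade-off for deterministic finite automata.

For large alphabets one uses *symbolic finite automata (SFAs)*, whose edges carry predicates. The algorithm MAT\* of Argyros and D'Antoni [4] turns any learner for the predicates into a learner for deterministic SFAs. Conversely, Fisman et al. [13] showed that efficient learning of SFAs requires efficient learning of the predicates. This does not determine how much the reduction must cost.

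Residual automata [11] are non-deterministic automata with a canonical form, which the algorithm NL\* [9] learns. Chubachi et al. [10] combined NL\* and MAT\* to learn *residual SFAs (RSFAs)* with $O(n^4\mathcal E)$ EQs and $O(n^6(\mathcal E+\mathcal M)+n^5\mathcal E\log m)$ MQs. In the same parameters they list $O(n^3\mathcal E)$ EQs for MAT\*, which is the best earlier bound we know. Their algorithm keeps a predicate learner for each pair of states and restarts them all whenever its observation table grows.

In this paper, we determine how far these bounds can be improved. One might expect $n^2$ independent edge labels to force $\Omega(n^2\mathcal E)$ EQs. However, $\mathcal E$ already pays for a *union* of $n$ labels, so this argument gives only $\Omega(n\mathcal E)$. In fact, we show that $O(n\mathcal E)$ EQs suffice if suffixes separating all states are known.

What cannot be avoided is the cost of restarting. We construct languages in which *each* newly separated state costs another $\Omega(n\mathcal E)$ EQs, as much as learning all transitions from scratch. Each edge label contains a description of the earlier labels, so a union of labels is no harder than its last member. The teacher exposes the labels from first to last, and every description arrives too late to help.

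With explicit descriptions, this gives an unconditional lower bound for learners with polynomially many MQs (Theorem 1 and Corollary 1). With pseudorandom descriptions, it also bounds the total number of queries of polynomial-time learners (Theorem 2). Theorem 3 gives the matching algorithm.

The construction borrows from Blum's chain of examples that can be predicted in only one direction [8], from cheat sheets in query complexity [1], and from forward-secure generators [6]. The algorithm uses error-correcting output codes [12, 2], the logarithmic method [7], and the counterexample analysis of Rivest and Schapire [17]. Like Kasprzik's learners [15], it first finds a deterministic automaton.

## 2 Preliminaries

### 2.1 Learning from a Teacher

Let $L\subseteq\Sigma^*$ be the target. An MQ on $w$ returns the bit $\mathrm{MQ}(w)$ telling whether $w\in L$. An EQ on a hypothesis returns "yes" if it accepts $L$, and a misclassified word otherwise. As usual, resource bounds must hold at every moment, with $m$ bounding the lengths of the counterexamples received so far.

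In lower bounds, learners may be randomized, hypotheses may be arbitrary SFAs, and the final output is treated as one more EQ. We write $[k]=\{1,\dots,k\}$.

### 2.2 Residual Symbolic Finite Automata

The *residuals* of $L$ are the languages $u^{-1}L=\{v\mid uv\in L\}$, and they form the set $\mathit{Res}(L)$. A residual is *prime* if it differs from the union of the residuals strictly contained in it.

The edges of an SFA are labeled by predicates from an effective Boolean algebra over $\Sigma$. The *equality algebra* consists of the Boolean combinations of the predicates $X=a$. The minimum deterministic SFA (DSFA) has one state for each residual. An RSFA is an SFA in which every state accepts a residual. It is *reduced* if its states correspond bijectively to the primes.

### 2.3 Parameters

Let $\Phi$ consist of the sets
$$\{a\in\Sigma\mid a^{-1}K\in\mathcal S\},\qquad K\in\mathit{Res}(L),\quad \mathcal S\subseteq\mathit{Res}(L).$$
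These are the unions of labels leaving one state of the minimum DSFA. A *predicate learner* $\Lambda$ learns the predicates of the algebra and ends with a successful equivalence query. We call its queries eqs and mqs. Following [10], $\mathcal E$ and $\mathcal M$ bound the numbers of eqs and mqs that it asks on any set in $\Phi$.

We also give the automaton learner a set $V_0$ of suffixes with $\epsilon\in V_0$. Its *defect* is
$$|\mathit{Res}(L)|-|\{K\cap V_0\mid K\in\mathit{Res}(L)\}|.$$
An instance has *parameters* $(n,d,\mathcal E,\mathcal M)$, where $d\le n$, if $|\mathit{Res}(L)|\le n$, $|V_0|\le n$, the defect is at most $d$, and $\Lambda$ obeys the above bounds. The setting of [10] is the case $V_0=\{\epsilon\}$ and $d=n$.

## 3 Hard Languages for Symbolic Automata Learners

Fix integers $N\ge J\ge1$, $e,\mu,\ell,\kappa\ge1$ and $\beta\ge0$. A *record* is a string of $\lambda=\beta+e(\ell+\mu)$ bits, read as
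$$z=(b,\,y_1,p_1,\dots,y_e,p_e),\qquad b\in\{0,1\}^\beta,\quad y_k\in\{0,1\}^\ell,\quad p_k\in\{0,1\}^\mu.$$
A *hint* is a string of $\kappa$ bits. Let $G$ be a public function, chosen in Section 4, that maps a hint to a pair of a record and a hint.

We use the equality algebra over the finite alphabet with the following letters:

- a blank $\sharp$, *selectors* $r_1,\dots,r_N$ and *flags* $f_1,\dots,f_J$;
- *cells* $c_{j,t}$ for $j\in[J]$ and $t\in[\beta+\kappa]$;
- *tokens* $x_{j,k,y,p}$ for $j\in[J]$, $k\in[e]$, $y\in\{0,1\}^\ell$ and $p\in\{0,1\}^\mu$;
- $2^\ell$ *passwords*.

For a record $z$ and a hint $h$, let
$$D_j(z,h)=\{f_j\}\cup\{c_{j,t}\mid\text{bit $t$ of $bh$ is }1\}\cup\{x_{j,k,y_k,p_k}\mid k\in[e]\}.$$

**The targets.** Choose passwords $s_1,\dots,s_J$ and hints $h_{1,J},\dots,h_{N,J}$ uniformly and independently. For $i\in[N]$ and $j=J,\dots,1$, put
$$(z_{i,j},h_{i,j-1})=G(h_{i,j}),\qquad D_{i,j}=D_j(z_{i,j},h_{i,j-1}).$$
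For each $i$, the sets $D_{i,j}$ are disjoint. The cells in $D_{i,j}$ spell out $h_{i,j-1}$, which determines $D_{i,1},\dots,D_{i,j-1}$.

The target DSFA has states $S,P_1,\dots,P_N,T_0,\dots,T_J,F,Z$. Its initial state is $S$ and its only final state is $F$. Its *named edges*, for $i\in[N]$ and $j\in[J]$, are
$$S\xrightarrow{\,r_i\,}P_i,\qquad P_i\xrightarrow{\,r_i\,}F,\qquad P_i\xrightarrow{\,D_{i,j}\,}T_j,\qquad T_j\xrightarrow{\,s_j\,}F.$$
All other letters lead from $S$ and $Z$ to $Z$, and from $P_i$ to $T_0$. There are two ways to complete the automaton:

- In a *short target*, all other letters lead from $T_0,\dots,T_J$ and $F$ to $Z$. Accepted words have length at most three.
- In a *long target*, all other letters lead from $T_0,\dots,T_J$ to $S$, and $F$ loops on every letter.

The learner is given $V_0=\{\epsilon,\ r_1,\dots,r_N,\ r_1r_1,\ \sharp r_1r_1\}$.

**The predicate learner.** To learn $D\subseteq\Sigma$, the algorithm $\Lambda$ first asks an mq on $\sharp$. If $\sharp\in D$, it learns the complement by negating all answers and hypotheses. So suppose $\sharp\notin D$.

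It asks mqs on all selectors and flags. If some flag is in $D$, it takes the largest $j$ with $f_j\in D$ and asks mqs on all cells $c_{j,t}$. It reads a hint from the last $\kappa$ answers and iterates $G$ to compute the corresponding sets of indices $j-1,\dots,1$.

Its first hypothesis consists of the letters answered positively and those computed sets whose flags are in $D$. After that, it changes its hypothesis on each counterexample and nowhere else. Since $\Sigma$ is finite, it learns every subset of $\Sigma$.

**Lemma 1.** *Every short or long target, with this $V_0$ and $\Lambda$, has parameters*
$$(N+J+4,\quad J,\quad e+1,\quad 1+N+J+\beta+\kappa).$$

*Proof.* There are $N+J+4$ states. The suffix $\epsilon$ separates $F$ from all others. Among the rest, $r_i$ separates $P_i$, and then $r_1r_1$ separates $S$. In a long target, $\sharp r_1r_1$ separates $Z$ from every $T_j$. In a short target, $Z$ is equivalent to $T_0$. Only the residuals of $T_0,\dots,T_J$ can remain together, so the defect is at most $J$.

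The bound on mqs is immediate. Let $D\in\Phi$. No named edge contains $\sharp$, so after the possible complementation, $D$ is a union of labels of named edges leaving one state. If $D$ contains no flag, the first hypothesis misses at most one password and makes no other error. Otherwise the state is some $P_i$, and the first hypothesis errs only on the $e$ tokens of the last set $D_{i,j}$ contained in $D$. Thus $e+1$ eqs suffice. ∎

**The teacher.** The teacher holds a list of *tests*, divided into stages $1,\dots,J$. For each $i\in[N]$ in turn, with $z_{i,j}=(b,y_1,p_1,\dots,y_e,p_e)$, stage $j$ lists:

1. the words $r_i\,c_{j,t}\,s_j$ for $t\in[\beta]$;
2. for each $k\in[e]$ and then each $t\in[\mu]$, the concatenation of the words $r_i\,x_{j,k,y_k,p}\,s_j$ over all $p\in\{0,1\}^\mu$ whose bit $t$ is $1$, in lexicographic order.

Short targets are used only with $\mu=1$. A test of the first kind is in $L$ exactly when bit $t$ of $b$ is $1$. A test of the second kind is in $L$ exactly when bit $t$ of $p_k$ is $1$. The test words themselves do not depend on $b$ or on the $p_k$. Each stage has
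$$\tau=N(\beta+e\mu)$$
tests, each of length at most $3\cdot2^{\mu-1}$.

On an EQ, the teacher goes through the tests it has not yet examined, in order, and returns the first one that the hypothesis misclassifies. If the list is exhausted, it gives any correct answer. In particular, a correct hypothesis exhausts the list.

## 4 Lower Bounds

Stage $j$ of a run begins when stage $j-1$ ends, and it ends when its last test has been examined. Stage 1 begins with the run. Let $X_j$ be the number of tests of stage $j$ returned as counterexamples, and let $Y_j$ be the number of MQs asked during the stage. The stage is *cheap* if it ends and
$$X_j<Ne/4\qquad\text{or}\qquad X_j+Y_j<\tau/10.$$
A learner has *budget* $B$ if it is stopped whenever the total length of its MQs would exceed $B$.

We first replace the teacher by a *censored* one. During stage $j$, it answers MQs by the automaton in which every edge into $T_{j+1},\dots,T_J$ is redirected to $T_0$. Up to the end of stage $j$, the censored run is determined by the learner's coins, the passwords $s_1,\dots,s_j$, and the tuple
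$$W_j=\bigl((z_{i,j},h_{i,j-1})\bigr)_{i\in[N]}.$$

**Lemma 2.** *For a learner with budget $B$, the true and censored runs coincide until the list is exhausted, except with probability at most $JB2^{-\ell}$.*

*Proof.* The states $T_j$ and $T_0$ are non-final and differ only on the letter $s_j$. Hence the runs can diverge only if, for some $j$, an MQ asked before stage $j$ of the censored run contains $s_j$. That part of the censored run is independent of $s_j$, and its MQs contain at most $B$ letters. Take a union bound over $j$. ∎

**Lemma 3.** *Suppose $W_j$ is drawn from a distribution in which the records are uniform, mutually independent, and jointly independent of the hints. For a learner with budget $B$, stage $j$ of the censored run is cheap with probability at most*
$$2\exp(-Ne/8)+NeB2^{-\ell}.$$

*Proof.* We bound the two ways of being cheap separately.

*Few counterexamples.* Each pair $(i,k)\in[N]\times[e]$ contributes one token $x_{j,k,y_k,p_k}$ to $D_{i,j}$, and has $\mu$ tests. Modify the run so that MQs are answered as if this token were absent from $D_{i,j}$, until the first of these tests is examined.

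In the modified run, the history before that moment is independent of the components $y_k,p_k$ of $z_{i,j}$. An earlier MQ therefore contains the token with probability at most $B2^{-\ell}$. So the modification changes the run with probability at most $NeB2^{-\ell}$.

Now condition on that history and on $y_k$. The current hypothesis and the first test of $(i,k)$ are then fixed, while membership of this test in $L$ is a uniform bit. Thus, in the modified run, each of the $Ne$ first tests is misclassified with conditional probability $1/2$ if it is reached. By Hoeffding's inequality, the stage ends with $X_j<Ne/4$ with probability at most $\exp(-Ne/8)$.

*Few queries.* Return to the censored run. Fix all randomness except the components $b$ and $p_k$ of the records of stage $j$. The run before the stage and the $\tau$ test words are then fixed. The membership bits of these tests form a uniform vector in $\{0,1\}^\tau$.

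A completed stage can be replayed from the set of misclassified tests and the sequence of MQ answers. The replay recovers every membership bit, since it shows which hypothesis faced the test and whether that hypothesis was wrong. The number of vectors for which the stage ends with $X_j+Y_j<\tau/10$ is therefore at most
$$2^{\tau/10}\sum_{t\le\tau/10}\binom{\tau}{t}\le2^{(0.1+H_2(0.1))\tau}\le2^{0.6\tau},$$
where $H_2$ is the binary entropy. Since $\tau\ge Ne$, this event has probability at most $2^{-0.4\tau}\le\exp(-Ne/8)$. ∎

In the theorems below, a *family* is a distribution on targets together with a teacher. Its members share the algebra, $\Lambda$ and $V_0$, all of which the learner knows. A family *forces* certain queries *with counterexample length $m$* if, with probability $1-O(1/n)$, the learner neither proposes a correct hypothesis nor receives a counterexample longer than $m$ until it has asked them.

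Both proofs take $n\ge15$ and
$$N=\lfloor n/2\rfloor-2,\qquad J=\min\{d,N\},\qquad e=\mathcal E-1.$$
Then $N+J+4\le n$, $N\ge n/3$, $J\ge d/3$ and $e\ge\mathcal E/2$. A run that exhausts the list without a cheap stage satisfies
$$\sum_jX_j\ge\frac{nd\mathcal E}{72},\qquad\sum_j(X_j+Y_j)\ge\frac{nd(\beta+e\mu)}{90}.\tag{1}$$

**Theorem 1.** *Let $n\ge15$, $1\le d\le n$, $\mathcal E\ge2$ and $B\ge1$. There is a family with parameters $(n,d,\mathcal E,\mathcal M)$, where $\mathcal M=O(n+d\mathcal E\log(n\mathcal EB))$, that forces every learner to ask more than $B$ MQs or at least $nd\mathcal E/72$ EQs, with counterexample length $3$. Running time and hypothesis size are unrestricted.*

*Proof.* Use short targets with $\beta=0$, $\mu=1$, $\ell=\lceil\log_2(n^3\mathcal EB)\rceil$ and $\kappa=J\lambda$. Lemma 1 gives the stated parameters.

Let $G(h)$ have the first $\lambda$ bits of $h$ as its record. Its hint is the rest of $h$ followed by $\lambda$ zeros. All records are then uniform and independent, and $h_{i,j-1}$ is $z_{i,j-1}\cdots z_{i,1}$ padded with zeros. So Lemma 3 applies to every stage.

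Stop the learner if it attempts more than $B$ MQs. MQs longer than three letters are always answered negatively and can be omitted, so we may give it budget $3B$. By Lemmas 2 and 3, the true run has a cheap stage with probability at most
$$J\bigl(2\exp(-Ne/8)+3(Ne+1)B2^{-\ell}\bigr)=O(1/n).$$
Otherwise, (1) holds by the time the list is exhausted. ∎

**Corollary 1.** *Suppose an algorithm succeeds with probability at least $1/2$ for every algebra and predicate learner, using a number of MQs polynomial in $n,\mathcal E,\mathcal M,m$. For $\mathcal E\ge2$ and $1\le d\le n$, it asks $\Omega(nd\mathcal E)$ EQs in the worst case. In the setting of [10], it asks $\Omega(n^2\mathcal E)$.*

*Proof.* Take $B=2^{n\mathcal E}$ in Theorem 1. Then $\mathcal M=O(n^2\mathcal E^2)$ and $m=3$, so the polynomial is below $B$ for large $n$. For the last claim, take $d=n$ and let the learner ignore $V_0$. ∎

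In Theorem 1, $\mathcal M$ grows with $d\mathcal E$ because the hints are written out in full. Compressing them lets us choose the parameters independently. We use the theorem of Håstad et al. [14]: if one-way functions secure against polynomial-size circuits exist, then there are polynomial-time generators of any polynomial stretch whose output such circuits distinguish from uniform only with negligible advantage.

**Theorem 2.** *Assume that such one-way functions exist. Let $1\le d\le n$, and let $\mathcal E\ge2$, $\mathcal M\ge2n$ and $m\ge3$ be bounded by a polynomial in $n$. There are families with parameters $(n,d,\mathcal E,\mathcal M)$ that force every polynomial-time learner, with counterexample length $m$, to ask*
$$\text{at least }nd\mathcal E/72\text{ EQs}\qquad\text{and}\qquad\Omega\bigl(nd(\mathcal M+\mathcal E\log m)\bigr)\text{ queries in total.}$$
*The targets have DSFAs of polynomial bit size, and $\Lambda$ learns each set in $\Phi$ in polynomial time.*

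*Proof.* Use long targets with
$$\ell=\kappa=N,\qquad\beta=\mathcal M-(1+2N+J)\ge\mathcal M/4,\qquad\mu=\lfloor\log_2(2m/3)\rfloor\ge1.$$
Let $G$ be a pseudorandom generator from $N$ bits to $\lambda+N$ bits. Lemma 1 gives the parameters, and the tests have length at most $m$. Letters have encodings of length $O(n)$, and the size and time claims follow from the construction.

Until the list is exhausted, the learner runs for at most $B=n^{O(1)}$ steps. Enforce this limit by a clock, so that it also holds in simulated runs. The learner then has budget $B$.

Fix $j$. For each $i$, replace $G(h_{i,J}),G(h_{i,J-1}),\dots,G(h_{i,j})$ by uniform strings, in this order. At each replacement the seed is uniform and affects $W_j$ only through the output being replaced. There are at most $NJ$ replacements, so $W_j$ is computationally indistinguishable from uniform.

Given $W_j$, we can sample the passwords and coins and simulate the censored run to the end of stage $j$ in polynomial time. The simulation only evaluates hypotheses on tests and never decides equivalence. Hence the probability that stage $j$ is cheap exceeds the bound of Lemma 3 by a negligible amount. That bound and the bound of Lemma 2 are themselves negligible.

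By a union bound, the true run has a cheap stage with negligible probability. Now (1) gives both claims, since $\beta\ge\mathcal M/4$ and $e\mu=\Omega(\mathcal E\log m)$. ∎

## 5 A Matching Learning Algorithm

### 5.1 Learning a Partition

We first learn many labels leaving one state at a cost of $O(\mathcal E)$ errors altogether. Let $f$ be a function on $\Sigma$ such that the preimage of every set of values belongs to $\Phi$. A *partition learner* maintains a guess $g$ for $f$ and may evaluate $f$. A *correction* gives it a pair $(a,f(a))$ with $g(a)\ne f(a)$.

**Lemma 4.** *For every $\nu\ge2$, there is a partition learner that receives at most $8\mathcal E$ corrections and evaluates $f$ at most $O(\mathcal M\log\nu)$ times. It may abort, but only if $f$ has more than $\nu$ values. Each preimage under $g$ is a Boolean combination, of size polynomial in $\nu$, of hypotheses of $\Lambda$.*

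*Proof.* Let $\rho=\lceil8\ln(\nu+1)\rceil$. A Hamming ball of radius $\rho/4$ covers at most a fraction $\exp(-\rho/8)\le1/(\nu+1)$ of $\{0,1\}^\rho$. We can thus greedily choose $\nu+1$ codewords at pairwise distance greater than $\rho/4$. This takes polynomial time, since $2^\rho=\nu^{O(1)}$.

Give each value of $f$ an unused codeword when it is first seen, and abort on seeing more than $\nu$ values. Run $\rho$ copies of $\Lambda$, suspending each at its next eq. An mq on $a$ from copy $t$ is answered by bit $t$ of the codeword of $f(a)$.

The pending hypotheses assign a string $\pi(a)\in\{0,1\}^\rho$ to each letter. Let $c(a)$ be a codeword nearest to $\pi(a)$, with ties broken in a fixed order. Let $g(a)$ be the value owning $c(a)$, or a dummy value if $c(a)$ is unused. Each preimage under $g$ is a disjunction of at most $2^\rho$ conjunctions.

If a correction at $a$ shows a new value, give it an unused codeword other than $c(a)$. At least two are unused, so this is possible. At every correction, the codeword of $f(a)$ therefore differs from $c(a)$. By the triangle inequality, it differs from $\pi(a)$ in more than $\rho/8$ positions. Give $a$ as a counterexample to the copies in those positions.

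At any moment, extend the assignment of codewords arbitrarily to all values of $f$. Every answer given to copy $t$ is truthful for the set
$$\{a\mid\text{bit $t$ of the codeword of $f(a)$ is }1\}\in\Phi.$$
So the copies together ask at most $\rho\mathcal M$ mqs and receive at most $\rho(\mathcal E-1)$ counterexamples. Every correction except an aborting one supplies more than $\rho/8$ counterexamples. ∎

### 5.2 The Algorithm

We keep a set $U$ of words and a list $V$ of suffixes, with $\mathrm{row}(u)=u^{-1}L\cap V$. The rows of the words in $U$ are distinct.

The suffixes are divided into *groups*, one of which is $V_0$. If $t$ further suffixes have been appended, they are cut into consecutive groups whose sizes are the powers of two in the binary expansion of $t$, largest first. Appending a suffix creates exactly one new group, which may absorb some old ones.

For each $q\in U$ and each current group $I$, a partition learner maintains a guess $g_{q,I}$ for
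$$f_{q,I}(a)=(qa)^{-1}L\cap I.$$
This value depends only on the residual $(qa)^{-1}L$, so Lemma 4 applies. One evaluation costs $|I|$ MQs. A partition learner is kept for as long as its group exists.

The hypothesis $H$ is a DSFA with states $U$, initial state $\epsilon$ and final states $U\cap L$. We put $\delta(q,a)=q'$ if $g_{q,I}(a)=\mathrm{row}(q')\cap I$ for all groups $I$. If there is no such $q'\in U$, we put $\delta(q,a)=\epsilon$.

**Algorithm 1.**

1. Set $U=\{\epsilon\}$ and $V=V_0$.
2. Build $H$ and ask an EQ. If the answer is "yes", return $H$.
3. From the counterexample, find $q\in U$, $a\in\Sigma$ and $v$ with $\mathrm{MQ}(qav)\ne\mathrm{MQ}(\delta(q,a)v)$.
4. Evaluate $f_{q,I}(a)$ for the appended groups in increasing order of size, and then for $V_0$. At the first disagreement with $g_{q,I}(a)$, make a correction and go to Step 2.
5. If $\mathrm{row}(qa)=\mathrm{row}(\delta(q,a))$, append $v$ to $V$. In either case, add $qa$ to $U$ and go to Step 2.

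Step 3 is the binary search of [17]. As the counterexample is split into $uv$, the bit $\mathrm{MQ}(\delta(\epsilon,u)v)$ differs between the two extreme splits. Two adjacent splits with different bits are found with $O(\log m)$ MQs.

We run the algorithm with $\nu=2,4,8,\dots$, starting again whenever a partition learner aborts or $|U|$ would exceed $\nu$.

**Theorem 3.** *For every algebra and predicate learner, a reduced RSFA for an instance with parameters $(n,d,\mathcal E,\mathcal M)$ can be learned with*
$$O(n(d+1)\mathcal E)\text{ EQs}\quad\text{and}\quad O\bigl(n^2(\mathcal M\log^2n+\mathcal E\log n)+n(d+1)\mathcal E\log m\bigr)\text{ MQs}.$$
*All hypotheses have at most $n$ states. The running time is polynomial, apart from polynomially many calls to $\Lambda$ and to the operations of the algebra.*

*Proof.* Suppose Step 5 is reached. Then all guesses at $(q,a)$ are right. If $\mathrm{row}(qa)$ is the row of a word in $U$, that word is $\delta(q,a)$, and $v$ separates two residuals that $V$ did not separate. Thus the rows of $U$ stay distinct, $|U|\le|\mathit{Res}(L)|$, and at most $d$ suffixes are appended.

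Fix $\nu$. At most $d+1$ groups are ever created, and hence at most $\nu(d+1)$ partition learners. Each counterexample causes a correction or leads to Step 5. By Lemma 4, there are $O(\nu(d+1)\mathcal E)$ EQs, and Step 3 costs $O(\log m)$ MQs for each.

An appended suffix belongs to $O(\log n)$ groups during the run. The sizes of all groups ever created therefore sum to $O(n\log n)$. So the evaluations requested by partition learners cost $O(\nu n\mathcal M\log^2n)$ MQs.

If Step 4 stops at an appended group $I$, it costs fewer than $2|I|$ MQs, because the sizes scanned are distinct powers of two. Otherwise it costs at most $|V|\le2n$. Each partition learner is corrected at most $8\mathcal E$ times, and Step 5 is reached at most $\nu$ times. So Step 4 costs $O(\nu n\mathcal E\log n)$ MQs in total. Maintaining the rows costs $O(\nu n)$.

No restart occurs once $\nu\ge n$, and summing over $\nu$ gives the stated bounds. The returned DSFA accepts $L$ and has at most $|\mathit{Res}(L)|$ states, so it is minimum.

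It remains to find the primes. Let $L_q$ be the language accepted from a state $q$. Inclusions between these languages can be computed by reachability in the product automaton. Form $H_q$ by deleting $q$ and redirecting each edge into $q$ to all states $p$ with $L_p\subsetneq L_q$. If $q$ was initial, make these states initial.

If $L_q$ is not prime, induction on word length shows that every remaining state keeps its language, so $H_q$ accepts $L$. Conversely, suppose $H_q$ accepts $L$, and take $u$ with $u^{-1}L=L_q$. By induction on $u$, every state $p$ reached by $u$ in $H_q$ satisfies $L_p\subseteq u^{-1}L$. The inclusion is strict because $p\ne q$. Moreover, $p$ accepts a subset of $L_p$ in $H_q$. So these languages $L_p$ cover $L_q$, which is therefore not prime.

At most $n$ further EQs thus identify the primes. We output the canonical residual automaton [11] on these states. Its edge from $p$ to $p'$ carries the disjunction of the labels of the edges $p\to p''$ of $H$ with $L_{p'}\subseteq L_{p''}$. A state $p$ is initial if $L_p\subseteq L$, and final if $\epsilon\in L_p$. ∎

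### 5.3 Comparison and Discussion

Table 1 compares the bounds when no suffixes are supplied. Its first two rows are taken from [10].

| | EQs | MQs |
|---|---|---|
| MAT\* [4] | $O(n^3\mathcal E)$ | $O(n^4\mathcal M+n^4\mathcal E\log m)$ |
| Chubachi et al. [10] | $O(n^4\mathcal E)$ | $O(n^6(\mathcal E+\mathcal M)+n^5\mathcal E\log m)$ |
| Theorem 3 | $O(n^2\mathcal E)$ | $O(n^2(\mathcal M\log^2n+\mathcal E\log(nm)))$ |
| Lower bounds | $\Omega(n^2\mathcal E)$ | $\Omega(n^2(\mathcal M+\mathcal E\log m))$, counting EQs too |

*Table 1. The left lower bound is under the hypotheses of Corollary 1, and the right one under those of Theorem 2.*

The time restriction in Theorem 2 is essential for its families. Each has at most $2^{2N^2}$ members, so the halving algorithm [16] learns it with $O(n^2)$ EQs, however large $\mathcal E$ and $\mathcal M$ are.

Our lower bounds use a predicate learner designed for the purpose. They limit every guarantee that is stated, like that of [10], for an arbitrary predicate learner. They do not exclude better bounds for a particular one, such as binary search over intervals. We also leave open the factor $O(\log^2n)$ between Theorems 2 and 3 at $d=n$, and the range $\mathcal M<2n$.
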